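# A Short Convergence Proof, under an Endpoint Condition, for the Modified Inertial Algorithm for Split Variational Inclusion Problems with Multi-Valued Quasi-Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Phairatchatniyom et al. (Mathematics 2019) stated a strong convergence theorem for an inertial algorithm that seeks a solution of a split variational inclusion which is also a fixed point of a multi-valued quasi-nonexpansive mapping $S$. Their proof tacitly uses $Sp=\{p\}$ at the proposed limit $p$, and the printed statement is false without it. We show that, under their other hypotheses, this condition is necessary and sufficient for convergence to $p$ under every selection from $S$. The convergence proof rests on one inequality. It needs no a priori bound on the iterates and no auxiliary lemma on real sequences.

**Keywords:** split variational inclusion problem; inertial algorithm; multi-valued quasi-nonexpansive mapping; endpoint condition; Hilbert space

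**MSC:** 47H05; 47H09; 47J25

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $B_i:H_i\to2^{H_i}$, $i=1,2$, be maximal monotone. The *split variational inclusion problem* **(SVIP)**, a special case of a problem of Moudafi [1], reads:

$$\text{Find } x^*\in H_1 \text{ such that } 0\in B_1(x^*) \text{ and } 0\in B_2(Ax^*). \tag{1}$$

We write $\Omega$ for its solution set. Adding the constraint $x^*\in Sx^*$, where $S$ is multi-valued, gives the *split fixed point inclusion problem* **(SFPIP)**. Its solution set is $\Sigma:=F(S)\cap\Omega$.

Byrne et al. [2] treated **(SVIP)** with the resolvents $J_\lambda^{B_i}=(I+\lambda B_i)^{-1}$, $\lambda>0$, through the iteration

$$x_{n+1}=J_\lambda^{B_1}\big(x_n+\gamma A^*(J_\lambda^{B_2}-I)Ax_n\big). \tag{2}$$

Kazmi and Rizvi [3] added a nonexpansive mapping and a viscosity step in the sense of [4]. Shehu and Agbebaku [5] allowed a multi-valued $S$ and used a step size of the type in [6], which does not involve $\|A\|$. Phairatchatniyom et al. [7] then inserted an inertial step, as in [8], and arrived at

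$$\begin{cases}
y_n=x_n+\theta_n(x_n-x_{n-1}),\\
u_n=J_\lambda^{B_1}\big(y_n+\gamma_nA^*(J_\lambda^{B_2}-I)Ay_n\big),\\
z_n=\xi v_n+(1-\xi)u_n,\quad v_n\in Sx_n,\\
x_{n+1}=\alpha_nf_n(x_n)+\beta_nx_n+\delta_nz_n,
\end{cases}\tag{3}$$

where the $f_n$ are contractions converging to $f$, and

$$\gamma_n=\tau_n\frac{\|(J_\lambda^{B_2}-I)Ay_n\|^2}{\|A^*(J_\lambda^{B_2}-I)Ay_n\|^2}. \tag{4}$$

If the denominator vanishes, the value of $\gamma_n$ does not affect (3), and we take $\gamma_n=0$. Theorem 1 of [7] asserts that $x_n\to p$, where $p=P_\Sigma f(p)$.

**That theorem is false as printed** (Example 1 below). Display (17) of [7] bounds $\|v_n-p\|$ by $d(v_n,Sp)$. This step is valid under the *endpoint condition* $Sp=\{p\}$, which is familiar from other multi-valued iterations [9,10] but is not listed in [7].

The proof in [7] bounds the iterates, estimates a series of residuals, and then follows the two-case method of Maingé [11], together with the lemma of Xu [12]. Shorter proofs are known for schemes of this type. They package the two cases in a lemma on real sequences, such as those of Saejung and Yotkaew [13] or He and Yang [14]; see Tan et al. [15] for an inertial example. Another route is to verify the hypotheses of a general theorem on strongly quasi-nonexpansive sequences [16,17], which then carries the convergence argument. The shortest complete proofs known to us still need both a preliminary bound on the iterates and a lemma on real sequences.

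In this paper, we dispense with both. Pairing the last line of (3) with $x_{n+1}-p$ gives one inequality that contains all the residuals. It shows that every sufficiently late step either lands close to $p$ or shrinks the distance to $p$, up to a negligible error. This proves the theorem of [7] when $Sp=\{p\}$, with weaker conditions on the parameters (Theorem 1). When $Sp\ne\{p\}$, some selection of the $v_n$ prevents convergence to $p$ (Theorem 2), so no weaker hypothesis would suffice for all selections.

Several ingredients have precedents. Examining only the steps that fail to decrease the distance is the idea behind [11,13,14]; a recent threshold version is Lemma 3.1 of Barros et al. [18]. Dividing a residual by $\alpha_n$ is a device used by Yao and coauthors; see, for example, [19]. Lemma 1 is the usual estimate for the step size (4), and the last lines of our proof are the usual $\varepsilon$-argument behind [12]. Our simplification lies in inequality (11), which yields boundedness and vanishing residuals together, at the only indices where they are needed.

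## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $t^+=\max\{t,0\}$. We use the identity

$$2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2. \tag{5}$$

For $C\subset H_1$, the notation $p=P_Ca$ means that

$$p\in C\quad\text{and}\quad\langle a-p,q-p\rangle\le0\ \text{ for all } q\in C. \tag{6}$$

For closed convex $C$, the case in which [7] defines $P_C$, this is the standard characterization of the metric projection.

Let $B$ be maximal monotone. By maximality, $0\in B(a)$ if and only if $\langle a-c,e\rangle\le0$ whenever $e\in B(c)$. Hence $B^{-1}(0)$ is closed and convex. Passing to the limit in $\langle a_k-c,\,b_k/\lambda-e\rangle\ge0$ also gives

$$a_k\rightharpoonup a,\quad b_k\in\lambda B(a_k),\quad b_k\to0\quad\Longrightarrow\quad0\in B(a). \tag{7}$$

Let $CB(H_1)$ be the family of nonempty closed bounded subsets of $H_1$, with the Hausdorff metric $\widehat H$.

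**Definition 1.** A mapping $S:H_1\to CB(H_1)$, with fixed point set $F(S)=\{q:q\in Sq\}$, is

1. *quasi-nonexpansive* if $F(S)\neq\emptyset$ and $\widehat H(Sx,Sq)\le\|x-q\|$ for all $x\in H_1$ and $q\in F(S)$;
2. *demiclosed at the origin* if $a_k\rightharpoonup a$ and $d(a_k,Sa_k)\to0$ imply $a\in Sa$.

For quasi-nonexpansive $S$, $q\in F(S)$ and $x\in H_1$, the definition of $\widehat H$ gives

$$d(w,Sx)\le\|x-q\|\ \ (w\in Sq),\qquad d(v,Sq)\le\|x-q\|\ \ (v\in Sx). \tag{8}$$

Attach to the second line of (3) the residuals

$$r_n=(I-J_\lambda^{B_2})Ay_n,\qquad g_n=\gamma_nA^*r_n,\qquad s_n=y_n-g_n-u_n.$$

Since $u_n=J_\lambda^{B_1}(y_n-g_n)$, the definition of the resolvent gives

$$s_n\in\lambda B_1(u_n),\qquad r_n\in\lambda B_2(Ay_n-r_n). \tag{9}$$

**Lemma 1.** *If $p\in\Omega$ and $0<\tau_n\le1$, then*

$$\|u_n-p\|^2+\|s_n\|^2+\|g_n\|^2\le\|y_n-p\|^2\qquad\text{and}\qquad\tau_n\|r_n\|\le\|A\|\,\|g_n\|.$$

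**Proof.** By (9) and monotonicity, $\langle s_n,u_n-p\rangle\ge0$ and $\langle r_n,Ay_n-r_n-Ap\rangle\ge0$. The latter says $\|r_n\|^2\le\langle A^*r_n,y_n-p\rangle$, so $A^*r_n=0$ only when $r_n=0$. Thus (4) always gives

$$\tau_n\|r_n\|^2=\gamma_n\|A^*r_n\|^2\le\|g_n\|\,\|A\|\,\|r_n\|,$$

which proves the second assertion. Also $\|g_n\|^2=\gamma_n\tau_n\|r_n\|^2\le\langle g_n,y_n-p\rangle$. Therefore

$$\|u_n-p\|^2+\|s_n\|^2\le\|u_n-p+s_n\|^2=\|y_n-p-g_n\|^2\le\|y_n-p\|^2-\|g_n\|^2.\qquad\square$$

The next lemma concerns only the existence and meaning of $p$. The convergence proof does not use it.

**Lemma 2.** *Let $S$ be quasi-nonexpansive and demiclosed at the origin. Then $\Sigma$ is closed. If $p,q\in\Sigma$ and $Sp=\{p\}$, then $\Sigma$ contains the segment $[p,q]$.*

**Proof.** The set $\Omega$ is closed and convex, and $F(S)$ is closed by demiclosedness. Let $x=(1-t)p+tq$ with $t\in[0,1]$, and put $\ell=\|p-q\|$. Each $v\in Sx$ satisfies

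$$\|v-x\|^2=(1-t)\|v-p\|^2+t\|v-q\|^2-t(1-t)\ell^2.$$

By (8), $\|v-p\|\le t\ell$ and $d(q,Sx)\le(1-t)\ell$. Taking the infimum over $v$ gives $d(x,Sx)=0$, so $x\in Sx$. $\square$

In particular, if $Sp=\{p\}$ and $p$ is a nearest point of $\Sigma$ to $a$, then $p$ is nearest to $a$ on each segment $[p,q]$ with $q\in\Sigma$. So (6) holds for $C=\Sigma$, even if $\Sigma$ is not convex.

## 3. The Main Results

We first prove convergence and then show that the endpoint condition is sharp.

**Theorem 1.** *Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, let $B_1,B_2$ be maximal monotone, and let $\lambda>0$. Let $S:H_1\to CB(H_1)$ be quasi-nonexpansive and demiclosed at the origin. Let $f_n:H_1\to H_1$ be contractions with a common constant $\mu<1$. Suppose that $p\in\Sigma$, that $f(p):=\lim_nf_n(p)$ exists, and that $p=P_\Sigma f(p)$.*

*Let $\{x_n\}$ be generated by (3) and (4) from any $x_0,x_1\in H_1$. Here $\xi,\alpha_n\in(0,1)$, $\ 0<\tau_*\le\tau_n\le1$, $\ \beta_n,\theta_n\ge0$, $\ \alpha_n+\beta_n+\delta_n=1$, and*

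- *(C1) $\alpha_n\to0$;*
- *(C2) $\sum_n\alpha_n=\infty$;*
- *(C3) $\delta_n\ge\epsilon_2>0$;*
- *(C4) $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$.*

*If $Sp=\{p\}$, or more generally if*

- *(C5) $\|v_n-p\|\le\|x_n-p\|+o(\alpha_n)$,*

*then $\{x_n\}$ converges strongly to $p$.*

**Proof.** By (8), $Sp=\{p\}$ implies (C5). Put $\sigma=1-\mu$, $\kappa=\epsilon_2\xi(1-\xi)$ and $d_n=\|x_n-p\|$. By (C4) and (C5),

$$D_n:=\max\{\|x_n-p\|,\|y_n-p\|,\|v_n-p\|\}\le d_n+o(\alpha_n). \tag{10}$$

First, we derive the basic inequality. Write $h=x_{n+1}-p$ and $E=D_n^2+d_{n+1}^2$. By (3),

$$h=\alpha_n(f_n(p)-p)+\alpha_n(f_n(x_n)-f_n(p))+\beta_n(x_n-p)+\xi\delta_n(v_n-p)+(1-\xi)\delta_n(u_n-p).$$

The Cauchy–Schwarz inequality, (5) and Lemma 1 give

$$\begin{aligned}
2\langle f_n(x_n)-f_n(p),h\rangle&\le\mu E,\\
2\langle x_n-p,h\rangle&\le E,\\
2\langle v_n-p,h\rangle&\le E-\|v_n-x_{n+1}\|^2,\\
2\langle u_n-p,h\rangle&\le E-\|u_n-x_{n+1}\|^2-\|s_n\|^2-\|g_n\|^2.
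\end{aligned}$$

Let $R_n=\|v_n-x_{n+1}\|^2+\|u_n-x_{n+1}\|^2+\|s_n\|^2+\|g_n\|^2$. Pairing the formula for $h$ with $2h$ yields

$$2d_{n+1}^2\le2\alpha_n\langle f_n(p)-p,h\rangle+(1-\sigma\alpha_n)E-\kappa R_n,$$

that is,

$$\big[d_{n+1}^2-(1-\sigma\alpha_n)D_n^2\big]+\sigma\alpha_nd_{n+1}^2+\kappa R_n\le2\alpha_n\langle f_n(p)-p,x_{n+1}-p\rangle. \tag{11}$$

Next, fix $\varepsilon>0$ and put $c_n=\sigma\alpha_n/2$. We claim that

$$d_{n+1}\le\max\{\varepsilon,(1-c_n)D_n\}\quad\text{for all large } n. \tag{12}$$

Suppose that this inequality fails on an infinite set $K$ of indices. Since $(1-c_n)^2\ge1-\sigma\alpha_n$, the bracket in (11) is nonnegative on $K$. Hence

$$\sigma d_{n+1}^2+\kappa R_n/\alpha_n\le2\langle f_n(p)-p,x_{n+1}-p\rangle\qquad(n\in K). \tag{13}$$

In particular, $\sigma d_{n+1}\le2\|f_n(p)-p\|$. So $x_{n+1}$ and the right side of (13) are bounded on $K$, and (C1) forces $R_n\to0$ along $K$. After thinning $K$, we may assume that $x_{n+1}\rightharpoonup q$ along $K$.

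Along $K$, the vectors

$$v_n-x_{n+1},\qquad u_n-x_{n+1},\qquad y_n-u_n=s_n+g_n,\qquad y_n-x_n$$

tend to $0$, the last by (C4). So does $r_n$, by Lemma 1. Thus $x_n\rightharpoonup q$ and $d(x_n,Sx_n)\le\|x_n-v_n\|\to0$, which gives $q\in Sq$. Also $u_n\rightharpoonup q$ and $Ay_n-r_n\rightharpoonup Aq$, so (9) and (7) give $q\in\Omega$. Letting $n\to\infty$ in (13) and using (6), we obtain

$$\sigma\varepsilon^2\le2\langle f(p)-p,q-p\rangle\le0.$$

This contradiction proves (12).

Finally, by (10) and (12), there is $N$ such that $d_{n+1}\le\max\{\varepsilon,(1-c_n)d_n+c_n\varepsilon\}$ for $n\ge N$. Equivalently,

$$(d_{n+1}-\varepsilon)^+\le(1-c_n)(d_n-\varepsilon)^+\qquad(n\ge N).$$

By (C2), $\prod_{n\ge N}(1-c_n)=0$, so $\limsup_nd_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to p$. $\square$

**Remark 1.** Apart from the endpoint condition, the hypotheses of Theorem 1 follow from those of [7, Theorem 1], with $\mu=\mu^*$. The assumptions $\beta_n\ge\epsilon_1>0$, $\sup_n\tau_n<1$ and $\theta_n<\bar\omega$ of [7] are not needed. Uniform convergence of $\{f_n\}$ is replaced by convergence at the single point $p$.

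**Example 1.** Let $H_1=H_2=\mathbb R$, $A=B_2=I$, $B_1=0$, $\lambda=1$ and $f_n(x)=x/2$. Let $Sx=[0,1]$ for every $x$. Then $S$ is quasi-nonexpansive and demiclosed at the origin, and $\Sigma=\{0\}$. Take

$$\xi=\tau_n=\tfrac12,\quad\theta_n=0,\quad\alpha_n=\tfrac1{n+1},\quad\beta_n=\delta_n=\tfrac{1-\alpha_n}2,\quad x_0=x_1=1,\quad v_n=1.$$

Every printed hypothesis of [7, Theorem 1] holds. By induction, $x_n>0$, $\gamma_n=\frac12$, $u_n=\frac34x_n$ and $x_{n+1}\ge\xi\delta_n\ge\frac18$. So $\{x_n\}$ does not converge to the only point of $\Sigma$.

The same obstruction is present whenever the endpoint condition fails.

**Theorem 2.** *Keep the assumptions of Theorem 1, except for the endpoint condition and (C5). Let $\theta_n$ be chosen by any rule that guarantees (C4), for example one with $\theta_n\|x_n-x_{n-1}\|\le\alpha_n^2$. Then:*

1. *$x_n\to p$ for every choice of the points $v_n\in Sx_n$ if and only if $Sp=\{p\}$.*
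2. *Whether or not $Sp=\{p\}$, some choice of the $v_n$, depending on $p$, gives $x_n\to p$.*

**Proof.** Let $w\in Sp$. By (8), at each step we can pick $v_n\in Sx_n$ with

$$\|v_n-w\|\le\|x_n-p\|+\alpha_n^2.$$

For $w=p$ this choice satisfies (C5), so Theorem 1 gives assertion 2. Theorem 1 also gives the "if" part of assertion 1.

For the converse, take any $w\in Sp$ and suppose that the above choice gives $x_n\to p$. Then $v_n\to w$ and $y_n\to p$, and $u_n\to p$ by Lemma 1. Hence $z_n-x_n\to\xi(w-p)$. On the other hand,

$$\delta_n(z_n-x_n)=x_{n+1}-x_n-\alpha_n(f_n(x_n)-x_n)\to0.$$

By (C3), $w=p$. $\square$

Under the customary form of the endpoint condition, the existence of $p$ is automatic.

**Corollary 1.** *Let the operators and parameters be as in Theorem 1, with (C1)–(C4). Suppose that $f_n\to f$ pointwise, that $\Sigma\ne\emptyset$, and that $Sq=\{q\}$ for all $q\in\Sigma$. Then exactly one $p$ satisfies $p=P_\Sigma f(p)$, and $x_n\to p$ for every choice of the $v_n$.*

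**Proof.** By Lemma 2, $\Sigma$ is closed and convex. So $P_\Sigma f$ is a contraction and has a unique fixed point, to which Theorem 1 applies. $\square$

**Remark 2.** The endpoint condition always holds for single-valued $S$, so Corollary 1 of [7] needs no such addition. Taking $\theta_n=0$ in our results covers the algorithm of [5].

## 4. Applications

We briefly revisit the two settings considered in [7].

### 4.1. The Variational Inequality Problem

Let $C\subset H_1$ be nonempty, closed and convex. Let $G:H_1\to H_1$ be monotone and $L$-Lipschitz on $H_1$, and put

$$\Gamma=\{q\in C:\langle Gq,c-q\rangle\ge0\text{ for all }c\in C\}.$$

For $\eta>0$ with $\eta L<1$, the extragradient mapping of Korpelevich [20] is

$$Tx=P_C\big(x-\eta G(P_C(x-\eta Gx))\big).$$

**Theorem 3.** *Let $A$, $B_1$, $B_2$, $f_n$ and the parameters be as in Corollary 1, and suppose that $\Gamma\cap\Omega\neq\emptyset$. Then (3), with $v_n=Tx_n$, converges strongly to the unique $p$ with $p=P_{\Gamma\cap\Omega}f(p)$.*

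**Proof.** We check the standard properties of $T$ needed in Corollary 1. Put $y=P_C(x-\eta Gx)$ and $t=Tx$. Then $\|t-y\|\le\eta L\|x-y\|$, so $(1-\eta L)\|x-y\|\le\|x-t\|$. Thus $t=x$ if and only if $y=x$, which gives $F(T)=\Gamma$.

For $q\in\Gamma$, monotonicity gives $\langle Gy,q-y\rangle\le0$. Applying (6) to both projections, we get

$$\langle x-t,q-t\rangle+\langle x-y,t-y\rangle\le\eta\langle Gx-Gy,t-y\rangle\le\tfrac12\big(\|x-y\|^2+\|t-y\|^2\big).$$

By (5), this reduces to $\|t-q\|\le\|x-q\|$.

Finally, let $a_k\rightharpoonup a$ and $a_k-Ta_k\to0$, and put $b_k=P_C(a_k-\eta Ga_k)$. Then $a_k-b_k\to0$, so $a\in C$. For $c\in C$, monotonicity and (6) give

$$\eta\langle Gc,c-b_k\rangle\ge\langle a_k-b_k-\eta(Ga_k-Gb_k),c-b_k\rangle\to0.$$

Hence $\langle Gc,c-a\rangle\ge0$. Replace $c$ by $a+s(c-a)$, divide by $s$, and let $s\downarrow0$. This gives $a\in\Gamma$. $\square$

### 4.2. Game Theory

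Consider a game whose strategy profiles form a set $X\subset H_1$. A profile is a Nash equilibrium when it is a best response to itself, and a *strict* one when it is its only best response. Suppose that $S$ takes its values in subsets of $X$ and agrees on $X$ with the best-response mapping. Then $F(S)$ is the set of Nash equilibria, and Theorem 2 takes the following form.

**Corollary 2.** *For such an $S$, under the assumptions of Theorem 2, the algorithm (3) converges to the equilibrium $p$ for every choice of the $v_n$ if and only if $p$ is strict.*
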